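\documentclass{amsart}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[text={440pt,575pt},centering]{geometry}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[]{Sparsifying Bounded Totally Positive Factor Models in the Stochastic Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A sparse graphical model is a useful substitute for a dense one if it gives nearly the same
probabilities. For Gaussian models that are multivariate totally positive of order two (\MTP{}),
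spectral sparsification provides a substitute that is close in the Loewner order. We prove a
counterpart for non-Gaussian models, in the stochastic order. Consider $d$ bounded variables with an
\MTP{} base measure and any number of supermodular Lipschitz interactions, of any order. We keep a
reweighted random sample of the interactions. With high probability, the sparse model then gives
\emph{every} increasing event, however rare, a probability between those given by two tilts of the
dense model, up to a small relative error. The tilts change the external field at each variable by
$\pm\varepsilon$ times its weighted degree. On a fixed finite alphabet,
$O(\varepsilon^{-2}d\log d)$ interactions suffice, whatever their strength. For continuous variables
the strength enters through a double logarithm. For $\varepsilon\ge d^{-1/10}$, the size
$\varepsilon^{-2}d\log d$ is optimal among methods that, like ours, do not inspect the base measure.
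\end{abstract}
\maketitle

\section{Introduction}

Total positivity is a model of positive dependence that makes sense for binary, ordinal and
continuous data alike \citep{KR80,LUZ21}. It covers attractive Gaussian models, ferromagnetic Ising
models with arbitrary external fields, and many models with higher-order interactions. Such a model
may have quadratically many interactions, or more. This makes it expensive to store and simulate, and
difficult to read.

\citet{EAR26a} proposed to treat this problem after estimation. They rescale a Gaussian \MTP{}
precision matrix into a Laplacian plus a diagonal matrix, and apply the sparsifier of \citet{BSS12} to
the Laplacian. The output is \MTP{}, has $O(d/\varepsilon^2)$ edges, and lies between two multiples of
the input in the Loewner order. This raises two questions. Is sparsification a property of Gaussians,
or of total positivity? And what does it guarantee about probabilities of events? Approximating the
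log-density does not answer the second question. The error in the log-density typically grows linearly
in $d$, as does the Kullback--Leibler bound $d\varepsilon^2/2$ of \citet{EAR26a}, and such an error
allows even a one-dimensional marginal to change completely.

In this paper we answer both questions for bounded variables with supermodular Lipschitz interactions.
The sparse model $\widetilde\mu$ keeps a nearly linear number of randomly chosen interactions. With
high probability it satisfies
\[
(1-\gamma)\,\mu_{-\varepsilon}(f)\le\widetilde\mu(f)\le(1+\gamma)\,\mu_{\varepsilon}(f)
\qquad\text{for all increasing } f\ge0 .
\]
Here $\gamma$ is small, and $\mu_{\pm\varepsilon}$ is the dense model with the field at each variable
shifted by $\pm\varepsilon$ times its weighted degree (Theorem~\ref{thm:main}). The function $f$ may
involve all the variables and may be chosen after seeing the sample. No weak-dependence assumption is
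needed. We deduce an exact monotone coupling on finite alphabets and an additive version for
Gaussians. We also show that the number of interactions is optimal for methods that look only at the
interactions.

\paragraph{Related work.}
Sampling edges preserves cuts \citep{BK15} and Laplacian quadratic forms \citep{SS11}. There are
extensions to errors proportional to degrees \citep{BST19}, to sums of submodular functions
\citep{RY22}, and, by chaining, to sums of norms \citep{JLLS23}. In our language these results
approximate a log-density. \citet{EAR26b} carry spectral sparsification over to Laplacian-constrained
Gaussian and H\"usler--Reiss models. The closest results on non-Gaussian distributions that we know of
concern the Ising model. \citet{BN19} show that low-order moments of the Curie--Weiss model are
approximated on average by those of an Ising model on an expander; see also \citet{RR19} for
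comparisons under fast mixing. \citet{FGZ26} approximate a zero-field ferromagnet with a fixed edge
strength in total variation, by contracting highly connected subgraphs. They note that their argument
does not apply to many weak edges. Stochastic domination is usually proved by comparing conditional
distributions at all configurations \citep{Hol74,LSS97}. That comparison fails here, for example at
the configuration that is large exactly on the sampled neighbors of one vertex.

\section{Background}\label{sec:background}

\subsection{Total positivity and the stochastic order}
Let $\XX\subset\RR$ be compact, let $d\ge2$, and order $\XX^d$ coordinatewise. All sets and functions
are Borel, and $\alpha(f)=\int f\,d\alpha$. A probability measure $\alpha$ is \MTP{} if it has a
density $g\ge0$ with respect to a product measure such that $g(x)g(y)\le g(x\vee y)g(x\wedge y)$ for
all $x,y$. A function $\psi$ is \emph{supermodular} if $e^\psi$ satisfies this inequality. The \MTP{}
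property is preserved when the density is multiplied by such an $e^\psi$, or by a nonnegative function
of one coordinate. In particular, it is preserved by conditioning on a product set.

We write $\alpha\st\beta$ if $\alpha(f)\le\beta(f)$ for every bounded increasing $f$. We use two
classical facts.
\begin{itemize}
\item[(F1)] If $\alpha$ is \MTP{} and $f,g$ are bounded and increasing, then
$\alpha(fg)\ge\alpha(f)\alpha(g)$ \citep{FKG71,KR80}. Thus reweighting $\alpha$ by an increasing
function raises it in the order $\st$, and reweighting by a decreasing function lowers it.
\item[(F2)] If $\alpha\st\beta$, there is a coupling of $X\sim\alpha$ and $Y\sim\beta$ with $X\le Y$
almost surely \citep{Str65}.
\end{itemize}

\subsection{Factor models, degrees, and tilts}\label{sec:models}
Fix an \MTP{} probability measure $\nu$ on $\XX^d$, the \emph{base measure}. Fix also a finite family
$(\psi_e)_{e\in E}$ of nonconstant supermodular functions on $\XX^d$, the \emph{factors}, with
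\begin{equation}\label{eq:lip}
|\psi_e(x)-\psi_e(y)|\le\sum_{i=1}^d c_{ei}\,|x_i-y_i|,\qquad c_{ei}\ge0 .
\end{equation}
Choose positive numbers $k_i\ge\sum_e c_{ei}$, which we call \emph{degrees}. For $s\in\RR$ put
\[
\mu_s(dx)\;\propto\;\exp\Bigl(\sum_{e\in E}\psi_e(x)+s\sum_{i=1}^d k_ix_i\Bigr)\nu(dx).
\]
The dense model is $\mu=\mu_0$. Every $\mu_s$ is \MTP{}, and $\mu_s\st\mu_t$ for $s\le t$ by (F1).

On a finite alphabet every function satisfies \eqref{eq:lip} for suitable constants. Hence every
strictly positive \MTP{} distribution with pairwise interactions on a finite alphabet has this form.
Other examples are the interactions $J_e\prod_{i\in e}x_i$ with $J_e>0$ on $[0,1]^d$, and Gaussian
\MTP{} distributions restricted to a cube. The base measure holds the one-variable terms, any hard
order constraints, and any interactions that are to be kept unchanged.

\section{Sparsification of \MTP{} factor models}\label{sec:main}

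We sample each factor according to the share of the degrees that it accounts for. Given $\rho>0$, let
\begin{equation}\label{eq:p}
p_e=\min\Bigl\{1,\;\rho\sum_{i=1}^d c_{ei}/k_i\Bigr\},\qquad\text{so that}\qquad\sum_e p_e\le\rho d .
\end{equation}
With independent $\xi_e\sim\mathrm{Bernoulli}(p_e)$, define
\[
\widetilde\mu_s(dx)\;\propto\;\exp\Bigl(\sum_{e\in E}\frac{\xi_e}{p_e}\,\psi_e(x)
+s\sum_{i=1}^dk_ix_i\Bigr)\nu(dx),\qquad\widetilde\mu=\widetilde\mu_0 .
\]
These measures are \MTP{} for every outcome of the sampling. The required value of $\rho$ depends on
the state space through
\[
N=\min\bigl\{|\XX|,\ \log\bigl(\mathrm e+\operatorname{diam}(\XX)\max_ik_i\bigr)\bigr\}.
\]

\begin{theorem}[Stochastic sandwich]\label{thm:main}
There is an absolute constant $C$ with the following property. In the setting of
Section~\ref{sec:models}, let $\varepsilon,\gamma\in(0,\frac12]$ and
$\rho\ge C\varepsilon^{-2}\log(dN/\gamma)$. With probability at least $1-\gamma$, at most $2\rho d$
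factors are kept, and
\begin{align}
(1-\gamma)\,\mu_{-\varepsilon}(f)&\le\widetilde\mu(f)\le(1+\gamma)\,\mu_{\varepsilon}(f)
&&\text{for all increasing }f\ge0,\label{eq:inc}\\
(1-\gamma)\,\mu_{\varepsilon}(f)&\le\widetilde\mu(f)\le(1+\gamma)\,\mu_{-\varepsilon}(f)
&&\text{for all decreasing }f\ge0.\label{eq:dec}
\end{align}
Apart from the number of factors, the same holds if some $p_e$ are larger than in \eqref{eq:p}.
\end{theorem}

The theorem brackets the entire joint distribution function and joint survival function with relative
error. It does the same for the tails of every increasing statistic, such as a maximum or a sum with
positive weights.

Algorithm~\ref{alg} summarizes the method. Given the constants $c_{ei}$, its cost is linear in $d$
plus the number of them that are nonzero. It never reads $\nu$. One sample therefore serves $M$ base
measures fixed in advance, at the price of replacing $\gamma$ by $\gamma/M$. These can be, for example,
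the base measures obtained from $M$ different sets of observations on individual variables.

\begin{algorithm}[ht]
\caption{Degree sampling of an \MTP{} factor model}\label{alg}
\begin{algorithmic}[1]
\Require Factors $\psi_e$ with constants $c_{ei}$; degrees $k_i$; parameter $\rho$
\State \textbf{Probabilities:} compute $p_e$ from \eqref{eq:p}
\State \textbf{Sampling:} keep each $e$ independently with probability $p_e$
\State \textbf{Reweighting:} \Return the factors $\psi_e/p_e$ for the kept $e$
\end{algorithmic}
\end{algorithm}

The proof, given in the appendices, has three steps. A small one-variable tilt confines the dense
model to a box that does not depend on the sample. Inside this box a draw from the sparse model
reveals little about any single $\xi_e$, so the sampling error grows slowly in every direction away
from a typical draw. Finally, a monotone coupling that starts at a typical draw lets the external
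field absorb this error.

\subsection{Exact couplings on finite alphabets}
For discrete variables the factors $1\pm\gamma$ can be removed. The condition $k_i\ge1/d$ below can
always be met by enlarging the degrees.

\begin{corollary}\label{cor:exact}
Let $\XX=\{0,\dots,q-1\}$ and $k_i\ge1/d$ for all $i$. Let $\varepsilon,\gamma\in(0,\frac12]$ and
$\rho\ge C'\varepsilon^{-2}\log(dq/(\varepsilon\gamma))$, where $C'$ is an absolute constant. With
probability at least $1-\gamma$,
\begin{equation}\label{eq:exact}
\mu_{s-\varepsilon}\st\widetilde\mu_s\st\mu_{s+\varepsilon}\qquad\text{for all }s\in[-1,1].
\end{equation}
In particular, the three models can then be coupled so that $X^-\le\widetilde X\le X^+$ almost surely.
\end{corollary}

The sandwich is narrow wherever the dense model is insensitive to its external field. For each
coordinate, this is the case at most values of $s$. For a ferromagnet whose fields are at least a
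fixed fraction of the degrees, it is the case for all coordinates at once.

\begin{corollary}\label{cor:coupling}
In the setting of Corollary~\ref{cor:exact}, suppose that \eqref{eq:exact} holds. There are couplings
of $X^s\sim\mu_s$ and $\widetilde X^s\sim\widetilde\mu_s$ with the following properties.
\begin{enumerate}
\item For every $i$, $\int_{-1}^1\EE|X^s_i-\widetilde X^s_i|\,ds\le4\varepsilon(q-1)$.
\item Let $q=2$, $\sigma=2x-\one$ and
$\mu\propto\exp(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_iH_i\sigma_i)$ with $J\ge0$. Take the pair terms
as factors and $k_i=\max\{2\sum_jJ_{ij},1/d\}$. If $H_i\ge bk_i$ for all $i$, where $b\ge\varepsilon$,
then $\PP(X^0_i\ne\widetilde X^0_i)\le\varepsilon/b$ for every $i$.
\end{enumerate}
\end{corollary}

\subsection{The Gaussian case}
After a diagonal rescaling, an \MTP{} precision matrix has the form $K=L+\Gamma$, with $L$ a Laplacian
and $\Gamma$ positive diagonal \citep{EAR26a}. Assume that the graph is connected, with edge weights
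$c_e$, effective resistances $R_e$, and vector of weighted degrees $g$. Sampling by effective
resistance then gives a stochastic sandwich together with the Loewner sandwich.

\begin{corollary}\label{cor:gauss}
Let $\varepsilon,\gamma\in(0,\frac12]$, and put
\[
M=2\bigl(\max_i(K^{-1})_{ii}\,\log(2d/\gamma)\bigr)^{1/2},\qquad v=2\varepsilon MK^{-1}g,\qquad
N=\log(\mathrm e+4M^2\max_ig_i).
\]
Let $\rho\ge C''\varepsilon^{-2}\log(dN/\gamma)$, where $C''$ is an absolute constant. Keep each edge
independently with probability $p_e=\min\{1,2\rho c_eR_e\}$ and weight $c_e/p_e$, and let
$\widetilde K=\widetilde L+\Gamma$. At most $2\rho d$ edges are kept in expectation. With probability
at least $1-2\gamma$, we have $(1-\varepsilon)K\preceq\widetilde K\preceq(1+\varepsilon)K$, and
$X\sim\mathcal N(0,K^{-1})$ and $\widetilde X\sim\mathcal N(0,\widetilde K^{-1})$ satisfy
\[
\PP(X-v\in A)-5\gamma\le\PP(\widetilde X\in A)\le\PP(X+v\in A)+5\gamma
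\qquad\text{for all increasing }A\subseteq\RR^d .
\]
\end{corollary}

If $g_i\le\kappa\Gamma_{ii}$ for all $i$, then $0\le v\le2\varepsilon\kappa M\one$, because $K^{-1}$
has nonnegative entries and $K\one=\Gamma\one$. Without such diagonal dominance the shift $v$ can be
large.

\subsection{Optimality of the size}
Spectral sparsifiers need only $O(d/\varepsilon^2)$ edges \citep{BSS12}. For a method that does not
read $\nu$, the extra logarithm in Theorem~\ref{thm:main} is necessary, even if only the means are to
be bracketed.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $d=2n\ge1/c$ and
$d^{-1/10}\le\varepsilon\le c$. On $\{0,1\}^d$, take the factors $x_ix_j/n$ along the edges of the
complete bipartite graph $K_{n,n}$, with $k_i=1$. Let $(a_{ij})$ be random nonnegative weights on
these edges, with a law that does not depend on $\nu$, and let
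$\widetilde\mu\propto\exp(\sum a_{ij}x_ix_j)\,\nu$. Suppose that for every product measure $\nu$, with
probability at least $0.9$, at most $m$ weights are nonzero and
\begin{equation}\label{eq:means}
(1-\varepsilon)\,\mu_{-\varepsilon}(x_i)\le\widetilde\mu(x_i)\le(1+\varepsilon)\,\mu_\varepsilon(x_i)
\qquad\text{for all }i .
\end{equation}
Then $m\ge c\,\varepsilon^{-2}d\log d$.
\end{theorem}

Theorem~\ref{thm:main} with $\gamma=\varepsilon$ attains this bound up to a constant factor.

\section{Discussion}
The Gaussian result of \citet{EAR26a} places a sparse model between two perturbations of a dense one.
We have shown that a statement of the same shape holds for all bounded models with an \MTP{} base
measure and supermodular Lipschitz factors. Increasing functions take the place of quadratic forms,
and a shift of the field takes the place of scalar multiplication. Total positivity is what turns
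control of the log-density near typical points into control of all monotone events.

\paragraph{Limitations.}
The sandwich is wide when a small field changes the dense model substantially. This happens at phase
coexistence, and it can happen at variables of very large degree. Relative error is obtained only for
monotone functions of bounded variables. Each factor must be supermodular, which for higher-order
interactions is stronger than requiring their sum to be. Theorem~\ref{thm:lower} leaves open whether a
method that reads $\nu$ can reach linear size. All our results compare a given model with its
sparsifier, and do not address the error made in fitting that model.

\appendix

\section{The sampling error: stability and chaining}\label{app:chain}

This appendix does not use total positivity. We work under the hypotheses of Theorem~\ref{thm:main}.

\subsection{Normalization}
Replace $x_i$ by $k_ix_i$ and $c_{ei}$ by $c_{ei}/k_i$. All degrees are now $1$, the $p_e$ are
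unchanged, and the state space is $\Omega=\prod_ik_i\XX$. The number $N$ keeps its original value.
Extend each $\psi_e$ to $\RR^d$ by
$x\mapsto\min_{y\in\Omega}\{\psi_e(y)+\sum_ic_{ei}|x_i-y_i|\}$, which preserves \eqref{eq:lip}. For all
$x,y\in\RR^d$,
\begin{equation}\label{eq:two}
\sum_e|\psi_e(x)-\psi_e(y)|\le\|x-y\|_1,\qquad
\frac{|\psi_e(x)-\psi_e(y)|}{p_e}\le\frac{\|x-y\|_\infty}{\rho}\quad\text{if }p_e<1 .
\end{equation}
The sampling error is
\[
D(x)=\sum_e(\xi_e-p_e)\,\psi_e(x)/p_e,\qquad\text{so that}\qquad\widetilde\mu_s\propto e^{D}\mu_s .
\]
Throughout the proof of Theorem~\ref{thm:main} we use
\[
\delta=\varepsilon/107,\qquad h=\delta\rho,\qquad r=h/4,\qquad\Lambda=\delta h,\qquad
\eta=16\,d\,e^{-\Lambda/4}.
\]
We take $C$ so large that $\Lambda\ge10$ and $\eta\le(\gamma/(dN))^{20}$. In particular $h\ge1$. The
\emph{box} with center $a\in\RR^d$ is $Q=\{x\in\Omega:\|x-a\|_\infty\le r\}$.

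\subsection{Stable random points}
Call a function $G(\xi)>0$ \emph{stable} if flipping any one $\xi_e$ with $p_e<1$ changes $\log G$ by
at most $\delta$. Fix a box $Q$ that does not depend on $\xi$. Call a random point $X\in Q$
\emph{stable} if its conditional law given $\xi$ has a density $G_x(\xi)$ with respect to a fixed
measure, and $G_x$ is stable for every $x$.

Suppose $\nu(Q)>0$. A draw from $\mu_s(\cdot\mid Q)$ is stable, since its law does not involve $\xi$.
A draw from $\widetilde\mu_s(\cdot\mid Q)$ is stable too. Indeed, flipping $\xi_e$ adds $\pm\psi_e/p_e$
to the exponent. By \eqref{eq:two}, this function oscillates by at most $2r/\rho\le\delta$ on $Q$, and
the normalized log-density changes by at most this oscillation.

The next lemma is a form of the principle that differentially private outputs do not overfit
\citep{DFH15}.

\begin{lemma}\label{lem:stable}
Let $X\in Q$ be stable. Suppose that for all $x\in Q$ we have $|z_e(x)|\le\delta$ whenever $p_e<1$,
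and $\sum_ep_e|z_e(x)|\le S$. Then
\[
\EE\exp\Bigl(\sum_ez_e(X)(\xi_e-p_e)\Bigr)\le e^{5\delta S}.
\]
The same bound holds for deterministic coefficients $z_e$ that satisfy these conditions.
\end{lemma}

\begin{proof}
Terms with $p_e=1$ vanish. Let $G$ be stable and $|z|\le\delta$. Fix all coordinates except $\xi_e$,
write $\EE_e$ for the average over $\xi_e$, and put $p=p_e$. The number $p'=\EE_e[G\xi_e]/\EE_eG$ lies
in $[e^{-\delta}p,e^\delta p]$, so $|p'-p|\le2\delta p$. Hence
\begin{align*}
\log\frac{\EE_e[Ge^{z(\xi_e-p)}]}{\EE_eG}&\le p'(e^z-1)-pz\\
&=p(e^z-1-z)+(p'-p)(e^z-1)\le pz^2+4\delta p|z|\le5\delta p|z|.
\end{align*}
The function $\EE_eG$ is stable in the other coordinates. Averaging them one at a time gives
\[
\EE\bigl[Ge^{\sum_ez_e(\xi_e-p_e)}\bigr]\le e^{5\delta\sum_ep_e|z_e|}\,\EE G .
\]
Apply this with $G=G_x$ and $z_e=z_e(x)$, and integrate over $x$. For deterministic coefficients take
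$G=1$.
\end{proof}

\subsection{Uniform control of increments}

\begin{proposition}\label{prop:chain}
Fix a box $Q$ with center $a$. There are an event $\mathcal G$, determined by $\xi$, and a function
$\Xi:Q\to[0,\infty]$, depending on $\xi$, such that:
\begin{enumerate}
\item $\PP(\mathcal G)\ge1-4dN^2\eta$;
\item $\EE e^{\Xi(X)}\le1+\eta$ for every stable $X\in Q$;
\item on $\mathcal G$, for all $x\in Q$ and $y\in\Omega$,
\begin{equation}\label{eq:chain}
|D(y)-D(x)|\le35\,\delta\,\|y-x\|_1+\Xi(x).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For $m\in\ZZ^d$ let $w(m)=\sum_i\sqrt{|m_i|}$. Since $\Lambda\ge10$, we have
$\sum_{n\ge1}e^{-\Lambda\sqrt n}\le2e^{-\Lambda}$, and so
\begin{equation}\label{eq:count}
2\sum_{m\ne0}e^{-\Lambda w(m)}\le2\bigl((1+4e^{-\Lambda})^d-1\bigr)\le\eta .
\end{equation}
Let $[\cdot]$ denote coordinatewise rounding toward zero. For $j\in\ZZ$ put $h_j=2^jh$ and
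\[
I_{j,m}(x)=D(x+h_jm)-D\bigl(x+h_{j+1}[m/2]\bigr).
\]
The two arguments differ by at most $h_j$ in $\ell_\infty$ and by at most $h_jw(m)$ in $\ell_1$. By
\eqref{eq:two}, Lemma~\ref{lem:stable} applies to $\pm2^{-j}I_{j,m}$ with $S=hw(m)$. For stable $X$,
and also for $X=a$, it gives
\begin{equation}\label{eq:link}
\EE\exp\Bigl(2^{-j}\bigl(|I_{j,m}(X)|-6\delta h_jw(m)\bigr)\Bigr)\le2e^{-\Lambda w(m)} .
\end{equation}

\emph{Fine scales.} For $j\le-2$ define
$\Xi_j(x)=\sup_m\{|I_{j,m}(x)|-6\delta h_jw(m)\}$. The term $m=0$ is zero. Bounding the supremum of
the exponentials by their sum, \eqref{eq:count} and \eqref{eq:link} give
$\EE\exp(2^{-j}\Xi_j(X))\le1+\eta$.

\emph{Coarse scales at the center.} Call $(j,m)$ \emph{relevant} if $j\ge-1$ and $m=[u/h_j]\ne0$ for
some $u\in\Omega-\Omega$. In that case
\[
j+\lfloor\log_2\|m\|_\infty\rfloor=\lfloor\log_2(\|u\|_\infty/h)\rfloor\ge-1 .
\]
The integer in the middle takes at most $d|\XX|^2$ values. Since $h\ge1$, it also takes at most
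$2+\log_2\max\{1,\operatorname{diam}_\infty\Omega\}$ values. Thus each $m$ belongs to at most $4dN^2$
relevant pairs. Let $\mathcal G$ be the event that $|I_{j,m}(a)|\le6\delta h_jw(m)$ for all relevant
pairs. Markov's inequality, \eqref{eq:count} and \eqref{eq:link} prove (1).

\emph{Moving the center.} Put
\[
T_m(x)=D(x+h_{-1}m)-D(x)-D(a+h_{-1}m)+D(a).
\]
For $x\in Q$, write $\pm2T_m(x)=\sum_ez_e(x)(\xi_e-p_e)$. By \eqref{eq:two}, we have
$|z_e(x)|\le4r/\rho=\delta$ when $p_e<1$, and $\sum_ep_e|z_e(x)|\le4h_{-1}\|m\|_1$. Therefore
\[
\EE\exp\bigl(2|T_m(X)|-22\delta h_{-1}\|m\|_1\bigr)\le2e^{-\Lambda\|m\|_1}\le2e^{-\Lambda w(m)}.
\]
So $\Xi_*(x)=\sup_m\{|T_m(x)|-11\delta h_{-1}\|m\|_1\}\ge0$ satisfies $\EE e^{2\Xi_*(X)}\le1+\eta$.

\emph{Conclusion.} Define
\[
\Xi=\Xi_*+\sum_{j\le-2}\Xi_j=\tfrac12\,(2\Xi_*)+\sum_{j\le-2}2^j\,(2^{-j}\Xi_j).
\]
The weights on the right sum to $1$, so convexity of the exponential proves (2).

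For (3), let $u=y-x$ and $m_j=[u/h_j]$. Then $m_{j+1}=[m_j/2]$, and $m_j=0$ for large $j$. Also
$h_jm_j\to u$ as $j\to-\infty$. Since $D$ is continuous, telescoping gives
\[
D(y)-D(x)=T_{m_{-1}}(x)+\sum_{j\ge-1}I_{j,m_j}(a)+\sum_{j\le-2}I_{j,m_j}(x).
\]
On $\mathcal G$, the absolute value of the right side is at most
$\Xi(x)+11\delta\|u\|_1+6\delta\sum_jh_jw(m_j)$. Finally,
\[
\sum_jh_jw(m_j)\le\sum_i\ \sum_{j:\,h_j\le|u_i|}\sqrt{h_j|u_i|}\le\frac{\|u\|_1}{1-2^{-1/2}}
\le4\|u\|_1. \qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of the stochastic sandwich}
We keep the normalization of Appendix~\ref{app:chain}. The first lemma finds a box that does not
depend on the sample.

\begin{lemma}[Localization]\label{lem:local}
For every probability measure $\alpha$ on $\Omega$ there is a box $Q$, with center $a$, such that the
probability measure $\pi\propto e^{-\delta\|x-a\|_1}\alpha$ satisfies $\pi(Q)\ge1-\eta$.
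\end{lemma}

\begin{proof}
The function $Z(a)=\int e^{-\delta\|x-a\|_1}\alpha(dx)$ is positive, continuous, and tends to zero at
infinity. Let $a$ maximize it. Obtain $a'$ from $a$ by adding $r$ to coordinate $i$. On
$\{x_i\ge a_i+r\}$ this multiplies the integrand by $e^{\delta r}$, so
\[
1\ge Z(a')/Z(a)\ge e^{\delta r}\,\pi(x_i\ge a_i+r).
\]
The lower tail is bounded in the same way. Hence $\pi(Q^c)\le2de^{-\Lambda/4}\le\eta$.
\end{proof}

The second lemma compares two measures using only increments that start in the box. Write
$Q^\uparrow=\{x\in\Omega:x\ge a-r\one\}$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\alpha,\beta$ be \MTP{} probability measures on $\Omega$ with $d\alpha=e^Fd\beta$, where $F$ is
bounded, and let $\beta(Q)>0$. Suppose that $F(y)-F(x)\le\Xi(x)$ whenever $x\in Q$, $y\in\Omega$ and
$y\ge x$. Then for every increasing set $A$,
\[
\alpha(A)\le\frac{\alpha(A\cap Q^\uparrow)}{\alpha(Q)}
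\le\alpha(e^\Xi\mid Q)\,\frac{\beta(A\cap Q^\uparrow)}{\beta(Q)} .
\]
The same holds with the order reversed: take $y\le x$, decreasing $A$, and $\{x\le a+r\one\}$ in place
of $Q^\uparrow$.
\end{lemma}

\begin{proof}
By (F1), $\alpha(A)\le\alpha(A\mid Q^\uparrow)$. Since $Q\subseteq Q^\uparrow$, the first inequality
follows.

For the second we may assume $\beta(A\cap Q^\uparrow)>0$. The measure $\beta(\cdot\mid Q^\uparrow)$ is
\MTP{}, and $Q$ is the intersection of $Q^\uparrow$ with a decreasing set. By (F1),
\[
\beta(\cdot\mid Q)\st\beta(\cdot\mid Q^\uparrow)\st\beta(\cdot\mid A\cap Q^\uparrow).
\]
Use (F2) to couple $X\sim\beta(\cdot\mid Q)$ and $Y\sim\beta(\cdot\mid A\cap Q^\uparrow)$ with
$X\le Y$. Then
\[
\frac{\alpha(A\cap Q^\uparrow)}{\beta(A\cap Q^\uparrow)}=\EE e^{F(Y)}\le\EE e^{F(X)+\Xi(X)}
=\frac{\alpha(Q)}{\beta(Q)}\,\alpha(e^\Xi\mid Q).
\]
The reversed statement follows by the reflection $x\mapsto-x$, which preserves \MTP{}.
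\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By integration over level sets, it suffices to prove \eqref{eq:inc} for indicators of increasing sets
$A$. We use two boxes, neither depending on $\xi$, and work on their events $\mathcal G$ from
Proposition~\ref{prop:chain}.

We apply Lemma~\ref{lem:compare} four times. Each time $\alpha$ is some $\mu_s$ or $\widetilde\mu_s$,
so a draw from $\alpha(\cdot\mid Q)$ is stable. By Proposition~\ref{prop:chain}(2), the nonnegative
random variable $\alpha(e^\Xi\mid Q)-1$ has mean at most $\eta$. It therefore exceeds $\sqrt\eta$ with
probability at most $\sqrt\eta$. We exclude these four events, none of which depends on $A$. Put
\[
\zeta=\frac{1+\sqrt\eta}{1-\eta},\qquad\ell(x)=\sum_ix_i .
\]
Note that $\ell(y)-\ell(x)=\|y-x\|_1$ for $y\ge x$. We give each $F$ up to an additive constant.

\emph{Upper bound.} Apply Lemma~\ref{lem:local} to $\mu_{36\delta}$ to get $a$, $Q$ and $\pi$. The
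measure $\pi$ is \MTP{}. Its density with respect to $\mu_{37\delta}$ is decreasing, so
$\pi\st\mu_{37\delta}\st\mu_\varepsilon$. For $\alpha=\widetilde\mu$ and $\beta=\pi$,
\begin{equation}\label{eq:F}
F(x)=D(x)-36\delta\,\ell(x)+\delta\|x-a\|_1 .
\end{equation}
By \eqref{eq:chain}, $F(y)-F(x)\le(35-36+1)\delta\|y-x\|_1+\Xi(x)=\Xi(x)$ for $x\in Q$ and $y\ge x$.
Lemma~\ref{lem:compare} gives
\[
\widetilde\mu(A)\le\zeta\,\pi(A)\le\zeta\,\mu_\varepsilon(A).
\]

\emph{Lower bound.} Now apply Lemma~\ref{lem:local} to $\mu_{-36\delta}$ to get new $a$, $Q$ and
$\pi$. Let $\tau=\widetilde\mu_{-72\delta}$.

First take $\alpha=\widetilde\mu$ and $\beta=\pi$, so that $F=D+36\delta\ell+\delta\|\cdot-a\|_1$. By
\eqref{eq:chain}, the reversed form of Lemma~\ref{lem:compare} applies. For the decreasing set
$\Omega\setminus Q^\uparrow$ it gives
\begin{equation}\label{eq:l1}
1-\widetilde\mu(Q^\uparrow)\le\zeta\,\pi(\Omega\setminus Q^\uparrow)\le\zeta\eta .
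\end{equation}
Next take $\alpha=\tau$ and $\beta=\pi$, so that $F$ has the form \eqref{eq:F}. For the increasing set
$\Omega$, the lemma gives
\begin{equation}\label{eq:l2}
\tau(Q^\uparrow)\le\zeta\,\tau(Q).
\end{equation}
Finally take $\alpha=\mu_{-107\delta}=\mu_{-\varepsilon}$ and $\beta=\tau$, so that
$F=-D-35\delta\ell$. The hypothesis of the lemma again follows from \eqref{eq:chain}, and
\[
\mu_{-\varepsilon}(A)\le\zeta\,\frac{\tau(A\cap Q^\uparrow)}{\tau(Q)}
\le\zeta^2\,\tau(A\mid Q^\uparrow)\le\zeta^2\,\widetilde\mu(A\mid Q^\uparrow)
\le\frac{\zeta^2}{1-\zeta\eta}\,\widetilde\mu(A).
\]
The second step is \eqref{eq:l2}. The third is (F1) for the \MTP{} measure
$\tau(\cdot\mid Q^\uparrow)$, and the last is \eqref{eq:l1}.

Since $\eta\le(\gamma/(dN))^{20}$, we have $\zeta\le1+\gamma$ and $(1-\zeta\eta)/\zeta^2\ge1-\gamma$.
This proves \eqref{eq:inc}. Applying it to the reflected model proves \eqref{eq:dec}. By the Chernoff
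bound, more than $2\rho d$ factors are kept with probability at most $e^{-\rho d/3}$. The total failure
probability is at most
\[
16dN^2\eta+8\sqrt\eta+e^{-\rho d/3}\le\gamma .
\]
Apart from the count of factors, the choice \eqref{eq:p} was used only through \eqref{eq:two}, which
remains true when the $p_e$ are increased.
\end{proof}

\subsection{Proofs of the corollaries}
We return to the original coordinates.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
All the measures involved have the same null sets as $\nu$. So it suffices to consider increasing sets
$A$ with $0<\nu(A)<1$. Let $O_s=\mu_s(A)/\mu_s(A^c)$, and define $\widetilde O_s$ likewise. By (F1) and
(F2), we can couple $X\sim\mu_s(\cdot\mid A^c)$ and $Y\sim\mu_s(\cdot\mid A)$ with $X\le Y$. These are
distinct integer vectors, so
\begin{equation}\label{eq:odds}
\frac{d}{ds}\log O_s=\EE\sum_ik_i(Y_i-X_i)\ge\frac1d .
\end{equation}
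For each $s\in\frac\varepsilon4\ZZ\cap[-2,2]$, apply Theorem~\ref{thm:main} to the base measure
proportional to $e^{s\sum_ik_ix_i}\nu$, with parameters $\varepsilon/4$ and
$\gamma'=\varepsilon\gamma/(100d)$. There are at most $17/\varepsilon$ such $s$, so all the conclusions
hold with probability at least $1-\gamma$. Since
$\log\frac{1+\gamma'}{1-\gamma'}\le\frac{\varepsilon}{4d}$, they combine with \eqref{eq:odds} to give
\[
O_{s-\varepsilon/2}\le\tfrac{1-\gamma'}{1+\gamma'}\,O_{s-\varepsilon/4}\le\widetilde O_s
\le\tfrac{1+\gamma'}{1-\gamma'}\,O_{s+\varepsilon/4}\le O_{s+\varepsilon/2}
\]
for all $A$. Thus $\mu_{s-\varepsilon/2}\st\widetilde\mu_s\st\mu_{s+\varepsilon/2}$ on the grid. Both
families increase with $s$, which gives \eqref{eq:exact}. The coupling is obtained by gluing two
couplings from (F2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coupling}]
Let $m_i(s)=\mu_s(x_i)$. Couple both $X^s$ and $\widetilde X^s$ below one vector
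$X^+\sim\mu_{s+\varepsilon}$. By the triangle inequality through $X^+$ and \eqref{eq:exact},
\[
\EE|X_i^s-\widetilde X_i^s|\le2\bigl(m_i(s+\varepsilon)-m_i(s-\varepsilon)\bigr).
\]
The function $m_i$ is increasing with values in $[0,q-1]$. Integrating over $s$ proves (1).

For (2), let $M_i(\lambda)$ be the mean of $\sigma_i$ when the field is $\lambda H$. Then $M_i(0)=0$
and $M_i\le1$. The inequality of \citet{GHS70} says that $M_i$ is concave on $[0,\infty)$. The fields
$H\pm\varepsilon k/2$ of $\mu_{\pm\varepsilon}$ lie between $(1-t)H$ and $(1+t)H$, where
$t=\varepsilon/(2b)\le\frac12$. By (F1) and concavity,
\[
2\bigl(m_i(\varepsilon)-m_i(-\varepsilon)\bigr)\le M_i(1+t)-M_i(1-t)
\le\frac{2t}{1+t}\,M_i(1+t)\le\frac\varepsilon b. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
The edge count follows from $\sum_ec_eR_e=d-1$. With probability at least $1-\gamma$ we have
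$(1-\varepsilon)L\preceq\widetilde L\preceq(1+\varepsilon)L$. This is the theorem of \citet{SS11}, in
the form for independent sampling given by the matrix Chernoff bound \citep{Tro12}. It implies the
Loewner bound for $\widetilde K$, and hence $\widetilde K^{-1}\preceq2K^{-1}$. By the Gaussian tail
bound, each of $X$ and $\widetilde X$ then lies in $W=[-M,M]^d$ with probability at least $1-\gamma$.

Apply Theorem~\ref{thm:main} on $W$, with base density proportional to $e^{-x^\top\Gamma x/2}$ and
factors $-c_e(x_i-x_j)^2/2$. We can take $c_{ei}=2Mc_e$ for $i\in e$, and $k=2Mg$. Since
$R_e\ge\max\{1/g_i,1/g_j\}$, the sampling probabilities are at least those in \eqref{eq:p}. Here
$\widetilde\mu$ is the law of $\widetilde X$ given $\widetilde X\in W$, and $\mu_\varepsilon$ is the
law of $X+v$ given $X+v\in W$. By (F1), which holds on $\RR^d$ as well, and since $v\ge0$,
\[
\mu_\varepsilon(A)\le\PP(X+v\in A\mid X+v\ge-M\one)\le\PP(X+v\in A)/(1-\gamma).
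\]
Therefore
\[
\PP(\widetilde X\in A)\le\gamma+\widetilde\mu(A)\le\gamma+\tfrac{1+\gamma}{1-\gamma}\,\PP(X+v\in A)
\le\PP(X+v\in A)+5\gamma .
\]
For the lower bound, apply this to the increasing set $-A^c$ and use the symmetry of $X$ and
$\widetilde X$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
View $(a_{ij})$ as an $n\times n$ matrix with rows $a_i$. For $z\in\{0,1\}^n$ with average $\bar z$,
let $\nu$ fix the column variables at $z$ and make the row variables independent with log-odds
$-\bar z$. Row variable $i$ then has log-odds $s$ under $\mu_s$, and $a_i\cdot z-\bar z$ under
$\widetilde\mu$. For small $\varepsilon$, \eqref{eq:means} therefore implies
\[
|a_i\cdot z-\bar z|\le4\varepsilon\qquad\text{for all }i .
\]
Use this three times: for $z=\one$, for $z=\one$ with rows and columns exchanged, and for a uniformly
random $z$. For the random $z$ put $\sigma=2z-\one$. By Chebyshev's inequality,
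$|2\bar z-1|\le\varepsilon$ with probability at least $0.9$. All four events hold together with
probability at least $0.6$. Hence there is a fixed matrix with at most $m$ nonzero entries, and with
all row and column sums in $[\frac12,2]$, such that
\begin{equation}\label{eq:signs}
\PP_\sigma\bigl(\max_i|a_i\cdot\sigma|\le13\varepsilon\bigr)\ge\tfrac12 .
\end{equation}

Let $\Delta=m/n\ge1$. Suppose that $\Delta\le c_0\varepsilon^{-2}\log n$, where $c_0$ is a small
absolute constant. Call a column \emph{light} if it has at most $32\Delta$ nonzero entries. There are
at most $n/32$ other columns, and their total weight is at most $n/16$. So at most $n/4$ rows have
weight more than $\frac14$ in those columns. Also, at most $n/4$ rows have more than $4\Delta$ nonzero
entries. This leaves at least $n/2$ rows with at most $4\Delta$ nonzero entries and with weight at
least $\frac14$ in light columns. Each of them shares a light column with at most $128\Delta^2$ rows.
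We can therefore greedily select at least $n/(256\Delta^2)\ge n^{1/2}$ of them whose supports in the
light columns are disjoint.

For a selected row let $S=\sum_{j\text{ light}}a_{ij}\sigma_j$. Let $\PP'$ make the signs that occur in
$S$ independent with mean $b=56\varepsilon\le\frac12$. Then $\EE'S\ge14\varepsilon$. Under $\PP'$ the
kurtosis of $S$ is bounded by an absolute constant $\kappa$. H\"older's inequality then gives
$\PP'(S\ge\EE'S)\ge1/(4\kappa)=:c_1$. The second moment of $d\PP'/d\PP$ under $\PP$ is at most
$(1+b^2)^{4\Delta}$. By the Cauchy--Schwarz inequality, if $c_0$ is small enough,
\[
\PP(S>13\varepsilon)\ge c_1^2(1+b^2)^{-4\Delta}\ge c_1^2\,n^{-1/10}.
\]
Since $S$ is symmetric, the same lower bound holds for $\PP(|S+t|>13\varepsilon)$, for every real $t$.

Now condition on the signs of the columns that are not light. The sums $a_i\cdot\sigma$ of the
selected rows become independent. The probability in \eqref{eq:signs} is therefore at most
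$\exp(-c_1^2n^{2/5})$, which is less than $\frac12$ for large $n$. This contradiction shows that
$m>c_0\,\varepsilon^{-2}n\log n$.
\end{proof}

\end{document}
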